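\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{asu}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\B}{\boldsymbol}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\beps}{\boldsymbol{\epsilon}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bff}{\mathbf{f}}

\title{Cluster Recovery with Categorical Features:\\
A Short Proof via the Transfer Distance}
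\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the least squares estimator of Behdin, Benbaki, Radchenko and Mazumder
for categorical predictors, which penalises both the number of nonzero
coefficients and the number of distinct coefficient values. We give a short,
self-contained proof of their cluster recovery theorem. The proof rests on a
deterministic inequality: the approximation error and the excess penalty of a
candidate clustering together dominate its transfer distance from the true
clustering. One Gaussian exponential moment and one geometric series then give
the result, with explicit constants. A small addition to the argument covers,
and enlarges, the extended range of the fusion parameter obtained by those
authors.
\end{abstract}

\section{Introduction}

When a categorical predictor has many levels, several of them may have the same
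effect on the response, and one would like to learn from the data which ones do.
\citet{bbrm} approach this question through least squares with two discrete
penalties. One counts the nonzero coefficients, and the other counts the distinct
coefficient values of each predictor. Their main result (Theorem~3 in their
paper) states that, under a separation condition, a global minimiser groups all
the levels correctly with high probability.

The theorem is delicate because the separation condition is weak. It is expressed
through the \emph{impurity} of a candidate clustering, which is zero for every
refinement of the true clustering, and it is imposed only on sparse candidates.
All other candidates have to be excluded by the penalties. Yet either penalty can
be smaller at a wrong clustering than at the true one. In this paper, we show
that these effects can be accounted for deterministically, before the noise is
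considered. What remains is a routine union bound.

\subsection{Related Work}

\noindent\textbf{Clustering of regression coefficients.}
\citet{scope} fuse levels with a concave penalty. They obtain exact recovery for
one predictor, and a guarantee about a blockwise optimum for several.
\citet{pdmr} bound the probability that a two-step procedure merges too many
levels, and identify the large number of refinements as the obstacle to excluding
the opposite error. For continuous predictors, recovery of groups of coefficients
is studied by \citet{zhu} and \citet{wang}. Apart from \citet{bbrm}, the work of
\citet{wang} is the closest to ours. They compare two groupings by the number of
labels that must be changed, and we use essentially the same distance. However,
they constrain the sparsity and the number of groups instead of penalising them,
and their separation condition is stated directly in terms of that distance.

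\medskip
\noindent\textbf{Support recovery and distances between partitions.}
The probabilistic part of our proof follows the usual analysis of best subset
selection, in which each wrong model is compared with the true one and the error
probabilities are summed according to distance \citep{wainwright,rad}. In
particular, Lemma~\ref{lem:gauss} is a variant of the Chernoff bound of
\citet{rad}. The transfer distance, also called the partition distance, is
classical; see \citet{gusfield} and \citet{charon}.

\subsection{Summary of the Approach and Contributions}

Let $d(\cG)$ be the least number of levels whose deletion makes a candidate
clustering $\cG$ identical to the true clustering $\cG^*$. With $p$ levels in
total, there are at most $p^{2d}$ candidates at distance $d$, and each adds at
most $d$ dimensions to the true model. Hence the noise contributes at most a
multiple of $d\sigma^2\log(p)/n$ to the comparison of $\cG$ with $\cG^*$.

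\medskip
\noindent\textbf{A short proof.}
By moving each impure level once, we turn $\cG$ into a refinement of $\cG^*$. The
distance of a refinement from $\cG^*$ is bounded directly by the increments of
the two penalties. These two observations show that the approximation error and
the penalties outweigh the noise for every candidate, sparse or not. We use no
result from \citet{bbrm}, whose proof is the only earlier one that we know of.

\medskip
\noindent\textbf{Explicit guarantees.}
We obtain explicit constants and a failure probability of $p^{-c}$ for any
prescribed $c>0$ (Theorem~\ref{thm:main}). We also allow smaller values of the
fusion parameter than were previously covered (Theorem~\ref{thm:wide}), and show
that the relation between the two tuning constants in our statement cannot be
removed (Proposition~\ref{prop:nec}).

\medskip
\noindent\textbf{Organisation.}
Section~\ref{sec:form} fixes the notation and recalls the estimator.
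Section~\ref{sec:theory} states the results and compares the two proofs. The
whole proof of Theorem~\ref{thm:main} is in Appendix~\ref{app:main}. The two
supplementary results are proved in Appendices~\ref{app:wide} and~\ref{app:nec}.

\section{Problem Formulation}\label{sec:form}

\subsection{Notation}

There are $q$ categorical predictors, with $p_1,\ldots,p_q$ levels and
$p=\sum_jp_j\ge2$ levels in total. We split $[p]=\{1,\ldots,p\}$ into the
corresponding \emph{blocks} $\cI_1,\ldots,\cI_q$. The columns $\B X_i$ of the
deterministic matrix $\B X\in\R^{n\times p}$ are the indicators of the levels, so
that $\sum_{i\in\cI_j}\B X_i=\B1$ for each $j$. A constant shift of the
coefficients in one block can therefore be absorbed by the intercept.

A \emph{clustering pattern}, or simply a pattern, is a partition $\cG$ of $[p]$
into nonempty clusters, each contained in a block. We write $|\cG|$ for the
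number of clusters. The pattern $\cG(\bbeta)$ of $\bbeta\in\R^p$ consists of the
level sets of $\bbeta$ within the blocks. Let $g_j(\cG)$ be the size of a largest
cluster of $\cG$ in $\cI_j$, and put
\[
s(\cG)=\sum_{j=1}^q\big(p_j-g_j(\cG)\big)
      =\min\{\|\bbeta\|_0:\cG(\bbeta)=\cG\}.
\]
We call $\cG$ \emph{$s$-sparse} if $s(\cG)\le s$. Finally, $\B P_{\cG}$ is the
orthogonal projection onto
\[
V_{\cG}=\{\alpha\B1+\B X\bbeta:\ \alpha\in\R,\
\bbeta\text{ is constant on each cluster of }\cG\}.
\]

\subsection{Estimator}

For $\lambda_0,\lambda\ge0$, the estimator of \citet{bbrm} is a global solution of
\begin{equation}\label{eq:est}
\min_{\alpha\in\R,\ \bbeta\in\R^p}\quad
\tfrac1n\|\B y-\alpha\B1-\B X\bbeta\|_2^2
+\lambda_0\|\bbeta\|_0+\lambda|\cG(\bbeta)|.
\end{equation}
The solution need not be unique. We say that $\cG$ is \emph{selected} if it is
the pattern of at least one global solution.

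\section{Cluster Recovery Guarantees}\label{sec:theory}

\noindent\textbf{Model Setup.}
As in Section~3.2 of \citet{bbrm}, we observe $\B y=\bff^*+\beps$, where
$\bff^*=\alpha^*\B1+\B X\bbeta^*$ and
$\beps\sim\mathcal N(\B0,\sigma^2\B I_n)$ with $\sigma>0$. The clusters of
$\cG^*=\cG(\bbeta^*)$ are the \emph{true} clusters. The intercept is chosen so
that, in each block $\cI_j$, the vector $\bbeta^*$ vanishes on a largest true
cluster $Z_j$. We call $Z_1,\ldots,Z_q$ the \emph{zero} clusters and the other
true clusters \emph{nonzero}.

\subsection{Preliminaries}

Let $K^*$ be the number of nonzero clusters, $s^*=\|\bbeta^*\|_0=s(\cG^*)$, and
$c^*=(s^*/K^*)\vee1$, with $0/0=0$. We abbreviate $\tau=\sigma^2\log(p)/n$.

\begin{definition}[Impurity and Approximation Error]
For a pattern $\cG$, let
\[
\cE(\cG)=\sum_{G\in\cG}\Big(|G|-\max_{T\in\cG^*}|G\cap T|\Big),
\qquad
w(\cG)=\tfrac1n\|(\B I_n-\B P_{\cG})\bff^*\|_2^2 .
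\]
\end{definition}

These are the quantities used by \citet{bbrm}. They define $w(\cG)$ as an infimum
over the vectors $\alpha\B1+\B X\bbeta$ with $\cG(\bbeta)=\cG$. Such vectors are
dense in $V_{\cG}$, so the value is the same.

\subsection{Main Result}

We use Assumption~1 of \citet{bbrm}, giving a name to its implicit constant. It
places no upper bound on the sizes of the zero clusters.

\begin{asu}\label{asu}
For a constant $R\ge1$, every nonzero cluster $T\in\cG^*$ satisfies
$c^*/R\le|T|\le Rc^*$.
\end{asu}

The following is their Theorem~3, with the requirement that certain constants be
sufficiently large spelled out in~\eqref{eq:const}.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{asu} hold, fix $c>0$ and $\kappa>1$, and put $A=8(c+4)$.
Suppose that
\begin{equation}\label{eq:tune}
a_0\tau\le\lambda_0\le b_0\tau,\qquad ac^*\tau\le\lambda\le bc^*\tau,
\end{equation}
and that
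\begin{equation}\label{eq:sep}
w(\cG)\ge M\tau\,\cE(\cG)\quad\text{for every $\kappa s^*$-sparse pattern }\cG,
\end{equation}
where the positive constants $a_0,b_0,a,b,M$ satisfy
\begin{equation}\label{eq:const}
a\ge RA,\qquad a_0\ge A+\frac{2A+Rb}{\kappa-1},\qquad M\ge2(b_0+A+Rb).
\end{equation}
Then, with probability at least $1-p^{-c}$, every global solution of
Problem~\eqref{eq:est} has pattern $\cG^*$.
\end{theorem}

The constants can be chosen in the order $a,b,a_0,b_0,M$.

\subsection{Range of the Tuning Parameters}

Remark~4 of \citet{bbrm} extends their theorem to smaller values of $\lambda$, at
the price of a weaker probability bound. Our next result contains this extension.

\begin{theorem}\label{thm:wide}
Keep the assumptions of Theorem~\ref{thm:main}, but allow any
$\lambda\in[0,bc^*\tau]$. The probability that a pattern other than $\cG^*$ is
selected is at most
\begin{equation}\label{eq:wide}
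p^{-c}+5K^*2^{Rc^*}\exp\Big(-\frac{n\lambda}{8\sigma^2}\Big).
\end{equation}
\end{theorem}

\begin{remark}
Let $\bar K=K^*\vee2$, so that $10K^*2^{Rc^*}\le\bar K^{(5+R)c^*}$. Suppose that
$\lambda\ge8(c+5+R)c^*\sigma^2\log(\bar K)/n$, and apply Theorem~\ref{thm:wide}
with $c+1$ in place of $c$. The failure probability is then at most
$(p^{-c}+\bar K^{-cc^*})/2\le p^{-c}\vee\bar K^{-cc^*}$, which is the bound in
their Remark~4. Moreover, \eqref{eq:wide} shows that $n\lambda/\sigma^2$ only has
to be a large multiple of the sum $c^*+\log\bar K$, rather than of the product
$c^*\log\bar K$.
\end{remark}

The threshold for $a_0$ in~\eqref{eq:const} depends on $b$ and $\kappa$. This
dependence is implicit in the original proof, at the step where the estimator is
shown to be $\kappa s^*$-sparse. It is present in any valid form of the theorem.

\begin{proposition}\label{prop:nec}
Fix $\kappa>1$ and $a_0,b,M>0$ with $a_0<b/(\kappa-1)$. There is a sequence of
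models satisfying~\eqref{eq:sep} and Assumption~\ref{asu}, with $R=c^*=1$, such
that for $\lambda_0=a_0\tau$ and $\lambda=b\tau$ the probability that $\cG^*$ is
selected tends to zero.
\end{proposition}

\subsection{Comparison with the Existing Proof}

The proof in Appendix~D of \citet{bbrm} has three components that ours does
without.

First, it converts a candidate into $\cG^*$ by reassignments, zeroing-out and
merges, with the number of operations of each kind minimised. Their Lemma~D.2
then bounds the number of reassignments by the impurity, through the analysis of
a second, iterative conversion. We assign each impure level once and need no
minimal conversion.

Second, their Lemma~D.1 combines four uniform bounds: for a quadratic and a
linear noise term, each under two measures of complexity. We compute one
exponential moment for a fixed pattern and sum over the single integer $d(\cG)$.

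Third, they use the optimality inequality a second time to show that the
estimator is $\kappa s^*$-sparse, so that~\eqref{eq:sep} applies to it. We only
need the inequality $\cE(\cG)\le s^*$. It shows that, for a pattern that is not
$\kappa s^*$-sparse, the sparsity penalty can take the place of the approximation
error.

The two proofs share the expansion of the residual sum of squares, and the
observation that losing a true cluster requires misplacing about $c^*$ levels.
The idea of counting splits of true clusters, which we need only for
Theorem~\ref{thm:wide}, also comes from their proof.

\appendix
\numberwithin{equation}{section}
\numberwithin{lemma}{section}

\section{Proof of the Cluster Recovery Theorem}\label{app:main}

\subsection{Preliminaries}

Put $\ell=c^*/R$ and $u=\lfloor Rc^*\rfloor$, so that every nonzero cluster has
size between $\ell$ and $u$.

\begin{definition}[Transfer Distance]
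Two patterns \emph{agree off} $S\subseteq[p]$ if they induce the same partition
of $[p]\setminus S$. We write $d(\cG)$ for the least size of a set off which
$\cG$ and $\cG^*$ agree.
\end{definition}

Two facts hold for any fixed pattern $\cG'$.
\begin{itemize}
\item[(F1)] At most $p^{2k}$ patterns agree with $\cG'$ off some set $S$ of size
$k$. Indeed, there are at most $p^k$ choices of $S$. Its elements can then be
inserted one at a time, each into an existing cluster or a new one, with at most
$p$ choices each.
\item[(F2)] If $\cG$ agrees with $\cG'$ off $S$, then
$V_{\cG}\subseteq V_{\cG'}+\operatorname{span}\{\B X_i:i\in S\}$. Indeed, a
vector that is constant on the clusters of $\cG$ can be made constant on the
clusters of $\cG'$ by changing only its entries in $S$.
\end{itemize}

A \emph{refinement} of $\cG^*$ is a pattern whose clusters, which we call
\emph{pieces}, each lie in a true cluster. The three lemmas below are proved in
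Section~\ref{app:lemmas}.

\begin{lemma}\label{lem:pure}
Let $\cG$ be a pattern and $\cE=\cE(\cG)$. Then $\cE\le s^*$, and $\cG$ agrees
off a set of size $\cE$ with a refinement $\cH$ of $\cG^*$ such that
\[
s(\cH)\le s(\cG)+\cE,\qquad |\cH|\le|\cG|+\cE/\ell .
\]
\end{lemma}

\begin{lemma}\label{lem:ref}
Let $\cH$ be a refinement of $\cG^*$. Then $t=s(\cH)-s^*$ and $m=|\cH|-|\cG^*|$
are nonnegative, and $d(\cH)\le t+um$.
\end{lemma}

\begin{lemma}\label{lem:gauss}
For a pattern $\cG$, let $r(\cG)=\dim(V_{\cG}+V_{\cG^*})-\dim V_{\cG^*}$ and
\[
\Gamma(\cG)=\tfrac12w(\cG)+\lambda_0\big(s(\cG)-s^*\big)
+\lambda\big(|\cG|-|\cG^*|\big).
\]
Then
$\p(\cG\text{ is selected})\le2^{r(\cG)/4}\exp\{-n\Gamma(\cG)/(8\sigma^2)\}$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Put $\theta=A\tau$. Since $\lambda/\ell\le Rb\tau$, conditions~\eqref{eq:tune}
and~\eqref{eq:const} give
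\begin{equation}\label{eq:hyp}
(\kappa-1)(\lambda_0-\theta)\ge2\theta+\lambda/\ell,
\qquad
M\tau/2\ge\lambda_0+\theta+\lambda/\ell .
\end{equation}
In particular, $\lambda_0>\theta$. Fix a pattern $\cG$. Take $\cE$ and $\cH$ from
Lemma~\ref{lem:pure}, and $t$ and $m$ from Lemma~\ref{lem:ref}. We claim that
\begin{equation}\label{eq:gap}
\Gamma(\cG)\ge\theta(\cE+t)+\lambda m .
\end{equation}
Write $\Delta=s(\cG)-s^*$. By Lemma~\ref{lem:pure}, $t\le\Delta+\cE$ and
$m\le|\cG|-|\cG^*|+\cE/\ell$. Hence
\[
\Gamma(\cG)-\theta(\cE+t)-\lambda m\ \ge\
\tfrac12w(\cG)+(\lambda_0-\theta)\Delta-(2\theta+\lambda/\ell)\cE .
\]
If $s(\cG)>\kappa s^*$, then $\Delta\ge(\kappa-1)s^*\ge(\kappa-1)\cE$, and the
right-hand side is nonnegative by the first inequality in~\eqref{eq:hyp}. If
$s(\cG)\le\kappa s^*$, then $w(\cG)\ge M\tau\cE$ and $\Delta\ge t-\cE\ge-\cE$,
and it is nonnegative by the second. This proves~\eqref{eq:gap}.

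Lemmas~\ref{lem:pure} and~\ref{lem:ref} give
$d(\cG)\le\cE+d(\cH)\le\cE+t+um$. The lower bound on $\lambda$, which has not
been used so far, gives $\lambda\ge u\theta$. Therefore
\[
\Gamma(\cG)\ge\theta\,d(\cG)\qquad\text{for every pattern }\cG .
\]
By (F2), $r(\cG)\le d(\cG)$. Every $\cG\ne\cG^*$ has $d(\cG)\ge1$, so
Lemma~\ref{lem:gauss} and (F1) yield
\[
\p(\text{some }\cG\ne\cG^*\text{ is selected})\le\sum_{d\ge1}\rho^d,
\qquad
\rho=2^{1/4}p^2e^{-n\theta/(8\sigma^2)}=2^{1/4}p^{-c-2}.
\]
As $p\ge2$, we have $\rho\le p^{-c}/2\le1/2$, and the sum is at most
$2\rho\le p^{-c}$.
\end{proof}

\subsection{Proofs of the Lemmas}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:pure}]
For each $G\in\cG$, choose a largest set of the form $G\cap T$ with $T\in\cG^*$,
and call it the \emph{core} of $G$. The set $S$ of indices outside the cores has
size $\cE$. The core of $G\subseteq\cI_j$ has at least $|G\cap Z_j|$ elements.
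Summing over $G$ gives $p-\cE\ge p-s^*$, that is, $\cE\le s^*$.

Define $\cH$ inside each true cluster $T$ as follows. If $T$ contains cores, use
them as the pieces, after adding $T\cap S$ to any one of them. Otherwise, let $T$
be a single piece. Off $S$, both $\cG$ and $\cH$ induce the partition into cores.
Thus they agree off $S$, and $g_j(\cH)\ge g_j(\cG)-|S\cap\cI_j|$. Summing over
$j$ gives $s(\cH)\le s(\cG)+\cE$.

Finally, $|\cH|-|\cG|$ is the number of true clusters that contain no core. Such
a cluster $T$ lies in $S$. It is not a whole block, because every block contains
a core. So $T$ is either nonzero, or is a largest true cluster in a block that
has a nonzero cluster. In both cases $|T|\ge\ell$, and hence there are at most
$\cE/\ell$ such clusters.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ref}]
Clearly $m\ge0$. Also $t=\sum_jt_j$, where $t_j=|Z_j|-g_j(\cH)\ge0$ because $Z_j$
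is a largest true cluster in its block.

Keep one largest piece of each true cluster and delete the other pieces. Then
$\cH$ and $\cG^*$ agree off the deleted set. At most $m$ true clusters lose any
indices, and a nonzero one loses at most $u$. Let $h_j$ be the size of the piece
kept in $Z_j$. Every piece in $\cI_j$ has size at most $\max\{h_j,u\}$, so $Z_j$
loses
\[
|Z_j|-h_j=t_j+g_j(\cH)-h_j\le t_j+u
\]
indices. Summing over the true clusters that lose indices gives
$d(\cH)\le t+um$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
By rescaling, we may take $\sigma=1$. Let
\[
F(\cG)=\|(\B I_n-\B P_{\cG})\B y\|_2^2+n\lambda_0s(\cG)+n\lambda|\cG| .
\]
The objective in~\eqref{eq:est} is at least $F(\cG)/n$ whenever
$\cG(\bbeta)=\cG$. On the other hand, after a shift in each block we can write
$\B P_{\cG^*}\B y=\alpha\B1+\B X\bbeta$ with $\bbeta$ constant on the true
clusters and zero on every $Z_j$. The objective at this point is at most
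$F(\cG^*)/n$. Thus $\cG$ is selected only if $F(\cG)\le F(\cG^*)$.

Let $\bmu=(\B I_n-\B P_{\cG})\bff^*$, so that $\|\bmu\|_2^2=nw(\cG)$. Let $\B Q$
be the orthogonal projection onto the orthogonal complement of $V_{\cG^*}$ in
$V_{\cG}+V_{\cG^*}$. It has rank $r=r(\cG)$, and
$\|\B P_{\cG}\beps\|_2^2\le\|\B P_{\cG^*}\beps\|_2^2+\|\B Q\beps\|_2^2$. Since
$\bff^*\in V_{\cG^*}$,
\[
\|(\B I_n-\B P_{\cG})\B y\|_2^2-\|(\B I_n-\B P_{\cG^*})\B y\|_2^2
\ \ge\ \|\bmu\|_2^2+2\bmu^\top\beps-\|\B Q\beps\|_2^2 .
\]
Consequently, $F(\cG)\le F(\cG^*)$ implies
\[
W:=\|\B Q\beps\|_2^2-2\bmu^\top\beps-\tfrac12\|\bmu\|_2^2\ \ge\ n\Gamma(\cG).
\]
By the Cauchy--Schwarz inequality and the $\chi^2_r$ and normal moment generating
functions,
\[
\big(\E e^{W/8}\big)^2\le
\E e^{\|\B Q\beps\|_2^2/4}\cdot\E e^{-\bmu^\top\beps/2-\|\bmu\|_2^2/8}
=2^{r/2}\cdot1 .
\]
Markov's inequality completes the proof.
\end{proof}

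\section{Proof of Theorem~\ref{thm:wide}}\label{app:wide}

\begin{proof}
Inequality~\eqref{eq:gap} did not use the lower bound on $\lambda$, so it still
holds. We change only the counting, describing up to $u$ indices of a deleted
piece at once.

Call a block \emph{active} if it contains a nonzero cluster. For each true
cluster $T$ in an active block, fix $T'\subseteq T$ of size $\min\{|T|,u\}$. For
the other true clusters, put $T'=\emptyset$. Let $\cD$ consist of the nonempty
sets contained in some $T'$. The active blocks contain at most $2K^*$ true
clusters, so $|\cD|\le2K^*2^u$.

Fix $\cG$, take $\cE,\cH,t,m$ as in~\eqref{eq:gap}, and consider the $m$ pieces
deleted in the proof of Lemma~\ref{lem:ref}. Divide each such piece
$H\subseteq T$ into $H\cap T'$ and the remainder $H\setminus T'$. Remainders are
empty in nonzero clusters, and we claim that those in $Z_j$ have total size at
most $t_j$. If $g_j(\cH)=h_j$, then the deleted pieces in $Z_j$ themselves have
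total size $t_j$. Otherwise, a largest piece in $\cI_j$ lies in a nonzero
cluster. Then the block is active and $g_j(\cH)\le u$, so
$|Z_j\setminus Z_j'|=\max\{|Z_j|-u,0\}\le t_j$.

Let $\cG'$ be obtained from $\cG^*$ by making each nonempty set $H\cap T'$ a
separate cluster. It is determined by a list of $v\le m$ members of $\cD$. It
agrees with $\cH$ off the remainders, and hence with $\cG$ off a set of size
$k\le\cE+t$. Since $V_{\cG'}$ is spanned by $V_{\cG^*}$ and $v$ further vectors,
(F2) and~\eqref{eq:gap} give
\[
r(\cG)\le k+v,\qquad \Gamma(\cG)\ge\theta k+\lambda v .
\]
By (F1), at most $p^{2k}|\cD|^v$ patterns give rise to a given pair $(k,v)$, and
only $\cG^*$ gives rise to $(0,0)$. Let $\rho\le p^{-c}/2$ be as in the proof of
Theorem~\ref{thm:main}, and put $\zeta=2^{1/4}|\cD|e^{-n\lambda/(8\sigma^2)}$. By
Lemma~\ref{lem:gauss}, the failure probability is at most
\[
\min\Big\{1,\sum_{k+v\ge1}\rho^k\zeta^v\Big\}
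\le\min\Big\{1,\sum_{i\ge1}(\rho+\zeta)^i\Big\}\le2(\rho+\zeta).
\]
This implies~\eqref{eq:wide}, because $u\le Rc^*$ and $4\cdot2^{1/4}<5$.
\end{proof}

\section{Proof of Proposition~\ref{prop:nec}}\label{app:nec}

\begin{proof}
Let $\sigma=1$, $K\ge2$ and $L=\lfloor\kappa K\rfloor+1$. Take $K$ binary
predictors, with levels ``off'' and ``on'', and a last predictor with $2L$
levels. Let $\alpha^*=0$, and let $\bbeta^*$ equal $1$ on the ``on'' levels and
$0$ elsewhere. Then $s^*=K^*=K$, $c^*=1$, $|\cG^*|=2K+1$ and $p=2K+2L$. The
design has three kinds of rows:
\begin{itemize}
\item[(i)] for each $j\le K$ and $k\le L$, there are $N$ rows in which only the
$j$-th binary predictor is on and the last predictor has level $k$;
\item[(ii)] for each $k>L$, there are $N$ rows in which all binary predictors are
off and the last predictor has level $k$;
\item[(iii)] in the final row, all binary predictors are off and the last
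predictor has level $1$.
\end{itemize}
The final row serves only to make the coefficients identifiable up to shifts
within blocks.

We first verify~\eqref{eq:sep}. Suppose that $s(\cG)\le\kappa K$ and that some
vector in $V_{\cG}$ equals $\bff^*$ on the rows (i) and (ii). After shifts, its
intercept and its ``off'' coefficients are zero. Its ``on'' coefficients $\eta_j$
and its coefficients $\gamma_k$ for the last predictor then satisfy
$\eta_j+\gamma_k=1$ for $j\le K$, $k\le L$, and $\gamma_k=0$ for $k>L$. In
particular, $\gamma_1=\cdots=\gamma_L$. If this common value were nonzero, we
would have $s(\cG)\ge L>\kappa K$. So the coefficient vector is $\bbeta^*$, which
means that $\cG$ refines $\cG^*$ and $\cE(\cG)=0$. Therefore $nw(\cG)\to\infty$
as $N\to\infty$ for each of the finitely many $\kappa K$-sparse patterns with
$\cE(\cG)>0$. Since $n\tau=\log p$ does not depend on $N$,
condition~\eqref{eq:sep} holds for a sufficiently large $N=N(K)$.

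Now consider zero intercept and the coefficient vector that equals $1$ on the
first $L$ levels of the last predictor and $0$ elsewhere. It has $L$ nonzero
entries and $K+2$ clusters. It reproduces $\bff^*$ except in the final row, so
its residual sum of squares is $\|\beps\|_2^2-2\epsilon_n+1$. Any vector with
pattern $\cG^*$ has at least $K$ nonzero entries, and its residual sum of squares
is at least $\|\beps\|_2^2-\|\B P_{\cG^*}\beps\|_2^2$. Hence $\cG^*$ is selected
only if
\[
\|\B P_{\cG^*}\beps\|_2^2+2|\epsilon_n|+1\ \ge\
\big[b(K-1)-a_0(L-K)\big]\log p .
\]
As $\dim V_{\cG^*}\le K+1$, the left-hand side has mean at most $K+4$. The
right-hand side equals $[b-(\kappa-1)a_0+o(1)]K\log p$ as $K\to\infty$. By
Markov's inequality, the probability of this event tends to zero.
\end{proof}

\end{document}
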